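\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diff}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{L\'evy }

\title[Double reflection with non-convex running costs]{Non-convex running costs for which double reflection is optimal for all integrable L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In discounted two-sided singular control of a \lev process, convexity of the running cost $f$ is the standard hypothesis under which a double barrier strategy is optimal. We ask which non-convex costs give the same conclusion for every \lev process with finite mean. Let $f$ be non-convex and piecewise $C^1$, with $1+|f'|$ varying by a bounded factor over unit intervals, and put $m:=-\inf f''$. We consider unit control costs that, multiplied by the discount rate, are smaller than the growth rates of $f$ at infinity. We show that double reflection is optimal for all such processes, for some pair of these costs, if and only if $m<\infty$, $f'(\pm\infty)=\pm\infty$ and $f''\geq m-O(1/|f'|)$ at infinity. In that case all sufficiently large control costs will do. Thus convexity cannot be relaxed for costs of subquadratic growth, while every coercive polynomial qualifies. For spectrally negative processes, under the shape assumption of Baurdoux and Yamazaki, only the condition at $+\infty$ remains.

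\noindent\small{AMS 2020 Subject Classifications: 60G51, 93E20, 60G50}
\end{abstract}

\maketitle

\section{Introduction}
We study a \lev process that can be pushed up at unit cost $C_U$ and down at unit cost $C_D$, while a running cost $f$ is charged on its position. The total cost, discounted at rate $q$, is to be minimized. The simplest solution one can hope for is a \emph{double barrier strategy}, which reflects the process at the two ends of a fixed interval.

For convex $f$, optimality of such a strategy was proved by Harrison and Taksar \cite{HT} for Brownian motion, by Baurdoux and Yamazaki \cite{BY} for spectrally negative \lev processes, and by Mordecki and Oli\'u \cite{MO} for general \lev processes under integrability conditions. Noba and Yamazaki \cite{NY} treated one-sided control. Results that go beyond convexity restrict the process or involve it in the hypothesis. Matom\"aki \cite{Mat} works with diffusions. Assumption 5.1 of \cite{BY} is a sign condition on a convolution with the scale function. The condition of Mordecki, Muler and Oli\'u \cite{MMO} for one-sided control involves the law of the running infimum. Saarinen \cite{Saa} gives a necessary and sufficient condition for a given diffusion, in a one-sided problem with no running cost.

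The standing assumptions of \cite{BY} allow non-convex costs, but the sign condition is verified there only for convex ones. This suggests a question: \emph{is convexity the only property of $f$ that makes double reflection optimal whatever the process?} In optimal stopping, the analogous question about threshold rules leads to log-concavity of the reward \cite{HLY,LY}. We are not aware of a counterpart in singular control.

The answer turns on a comparison between the worst concavity of $f$, namely $m:=-\inf f''$, and the curvature of $f$ at infinity. Suppose that $f$ is non-convex and piecewise $C^1$, and that $1+|f'|$ varies by a bounded factor over unit intervals. Consider control costs with $C_U+C_D>0$ such that $f$ grows at a rate above $qC_U$ at $-\infty$ and above $qC_D$ at $+\infty$. We prove that some such pair makes double reflection optimal for every \lev process with finite mean if and only if
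\begin{equation}\label{intro}
m<\infty,\qquad f'(x)\to\pm\infty\quad\text{and}\quad f''(x)\geq m-O(1/|f'(x)|)\quad\text{as }x\to\pm\infty .
\end{equation}
All sufficiently large $C_U$ and $C_D$ then have this property, with a threshold that does not depend on the process. For instance, let $f$ be the even $C^1$ double well with $f''=-m$ on $(-1,1)$ and $f''=1$ elsewhere, and let $C_U,C_D>0$. If $m=1$, the property holds exactly when $qC_U\geq1$ and $qC_D\geq 1$. If $m>1$, it fails for all $C_U$ and $C_D$. For general $f$ we do not determine the exact set of control costs that work.

The proof has four parts.
\begin{enumerate}
\item We show that optimality of double reflection survives limits of the process and of the cost. This reduces both implications to compound Poisson processes.
\item We prove an occupation inequality for an arbitrary random walk that starts at or above a barrier and is killed on leaving a set below it. The walk spends no more discounted time, on average, in a distant interval than in the interval of the same length just below its starting point.
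\item A quantitative form of this inequality shows that, under \eqref{intro} and for large control costs, the curvature near each barrier outweighs the concavity further inside.
\item Conversely, a Poisson process that jumps from the barrier to a point of near maximal concavity transfers almost all of that concavity to the barrier. This forces \eqref{intro}, including its error term.
\end{enumerate}
The third part uses the known link between singular control and Dynkin games (see \cite{Tak,MO}). The second uses time reversal in the manner of the duality lemma for random walks \cite[Chapter XII]{Fel}.

Section \ref{sec_model} sets up the problem and states the theorems. Section \ref{sec_barrier} contains the verification and approximation results. Sufficiency is proved in Section \ref{sec_suff} and necessity in Section \ref{sec_nec}. Section \ref{sec_ex} gives examples.

We write $f'$ for the right derivative. Inequalities involving $f''$ are meant in the sense of distributions. Compound Poisson processes have no drift.

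\section{Mathematical Formulation}\label{sec_model}
Let $X$ be a real \lev process, started at $x$ under $\p_x$, and write $\p=\p_0$. \emph{All \lev processes in this paper are integrable:} $\E|X_1|<\infty$. With $\mu:=\E X_1$, Gaussian coefficient $\sigma$ and \lev measure $\nu$, the generator is
\[
\LL\phi(x)=\mu\phi'(x)+\frac{\sigma^2}2\phi''(x)+\int[\phi(x+z)-\phi(x)-z\phi'(x)]\,\nu(\diff z).
\]
We call $X$ spectrally negative if it has no positive jumps and its paths are not monotone, and spectrally positive if $-X$ is spectrally negative.

Fix $q>0$. A strategy $\pi=(U,D)$ consists of two nondecreasing, right-continuous processes, adapted to the augmented filtration of $X$, with $U_{0-}=D_{0-}=0$. It is admissible if $\E_x\int_{[0,\infty)}e^{-qt}(\diff U_t+\diff D_t)<\infty$. With $Y:=X+U-D$, set
\[
v^\pi(x):=\E_x\Big[\int_0^\infty e^{-qt}f(Y_t)\diff t+\int_{[0,\infty)}e^{-qt}(C_U\diff U_t+C_D\diff D_t)\Big],\qquad V(x):=\inf_\pi v^\pi(x),
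\]
the infimum being over admissible strategies. We call $(C_U,C_D)\in\R^2$ \emph{proper} if
\begin{equation}\label{proper}
C:=C_U+C_D>0,\qquad \limsup_{x\to-\infty}f'(x)<-qC_U,\qquad \liminf_{x\to\infty}f'(x)>qC_D .
\end{equation}
The last two inequalities say that each control pays for itself far from the origin.

For $a<b$, possibly infinite, the double barrier strategy $\pi_{a,b}$ is the solution $(U,D)$ of the Skorokhod problem for $X$ on $[a,b]$; see \cite{KLRS}. We also allow $a=b\in\R$, with $U-D=a-X$, when this has bounded variation. In all cases $U$ and $D$ are the positive and negative variations of $U-D$. We write $v_{a,b}$ for the cost of $\pi_{a,b}$ and call $\pi_{a,b}$ \emph{optimal} if it is admissible and $v_{a,b}(x)=V(x)$ for all $x\in\R$. If such a pair $(a,b)$ exists, we say that \emph{double reflection is optimal} for $X$.

\begin{assump}\label{ass_f}
The function $f$ is continuous, piecewise continuously differentiable and not convex, and
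\begin{equation}\label{reg}
\sup_{|x-y|\leq1}\frac{1+|f'(x)|}{1+|f'(y)|}<\infty .
\end{equation}
\end{assump}

The concavity of $f$ is measured by
\[
m:=\inf\{k\geq0:\ x\mapsto f(x)+kx^2/2\text{ is convex}\}\in(0,\infty].
\]
Our criterion consists of one condition for each end of the line:
\begin{itemize}
\item[$(\mathbf C_\pm)$] $m<\infty$, $f'(x)\to\pm\infty$ as $x\to\pm\infty$, and $f''\geq m-K_0/|f'|$ near $\pm\infty$ for some $K_0\geq0$.
\end{itemize}

\begin{theorem}\label{thm_all}
Under Assumption \ref{ass_f}, the following are equivalent.
\begin{enumerate}
\item For some proper pair $(C_U,C_D)$, double reflection is optimal for every spectrally negative and every spectrally positive \lev process.
\item There is $C_0$ such that, whenever $C_U,C_D\geq C_0$, the pair is proper and double reflection is optimal for every \lev process.
\item Both $(\mathbf C_+)$ and $(\mathbf C_-)$ hold.
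\end{enumerate}
\end{theorem}

For the spectrally negative model we use a slightly weaker form of \cite[Assumption 2.1(2)]{BY}. Put $\tilde f(x):=f(x)+qC_Ux$.

\begin{assump}\label{ass_shape}
For some $\overline a\in\R$, the function $\tilde f$ is strictly decreasing and convex on $(-\infty,\overline a]$ and nondecreasing on $[\overline a,\infty)$.
\end{assump}

\begin{theorem}\label{thm_sn}
Fix $C_U\in\R$. Under Assumptions \ref{ass_f} and \ref{ass_shape}, the following are equivalent.
\begin{enumerate}
\item For some $C_D$, the pair $(C_U,C_D)$ is proper and double reflection is optimal for every spectrally negative \lev process.
\item The same is true for all sufficiently large $C_D$.
\item Condition $(\mathbf C_+)$ holds.
\end{enumerate}
\end{theorem}

In both theorems (2) trivially implies (1). We shall often use the \emph{mirrored problem}, in which $X$ is replaced by $-X$, $f$ by $f(-\,\cdot)$, and $C_U$ and $C_D$ are interchanged.

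\section{The double barrier strategies}\label{sec_barrier}
In this section we assume only that $C>0$ and that $f$ is continuous and satisfies, for some $\delta>0$ and $M\in\R$,
\begin{equation}\label{coercive}
f(x)\geq\max\{qC_Dx,-qC_Ux\}+\delta|x|-M,\qquad x\in\R .
\end{equation}
This follows from \eqref{proper}. Every admissible strategy satisfies
\[
\E_x\int_0^\infty qe^{-qt}Y_t\diff t=x+\frac\mu q+\E_x\int_{[0,\infty)}e^{-qt}(\diff U_t-\diff D_t).
\]
Hence replacing $(f(x),C_U,C_D)$ by $(f(x)-q\kappa x,C_U+\kappa,C_D-\kappa)$ subtracts $\kappa(x+\mu/q)$ from every $v^\pi(x)$. Taking $\kappa=(C_D-C_U)/2$ and adding $M$ to $f$, we may assume in the next two proofs that
\begin{equation}\label{normal}
C_U=C_D=c>0,\qquad f(x)\geq(qc+\delta)|x| .
\end{equation}

\subsection{Verification lemma}
We denote by $\phi^\eps$ the convolution of $\phi$ with a smooth probability density supported in $[-\eps,\eps]$. A Lipschitz function $v$ is a \emph{subsolution} if $-C_U\leq v'\leq C_D$ a.e.\ and $(\LL-q)v^\eps+f^\eps\geq0$ for every $\eps>0$. This notion is compatible with the above change of costs.

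\begin{lemma}\label{lem_ver}
Every subsolution $v$ satisfies $v\leq V$.
\end{lemma}
\begin{proof}
Assume \eqref{normal}. Let $\pi$ be admissible and $T:=t\wedge\inf\{s:|Y_s|>n\}$. The function $v^\eps$ has bounded derivatives and is $c$-Lipschitz, so It\^o's formula gives
\[
v^\eps(x)\leq\E_x\Big[\int_0^Te^{-qs}f^\eps(Y_s)\diff s+c\int_{[0,T]}e^{-qs}(\diff U_s+\diff D_s)+e^{-qT}v^\eps(Y_T)\Big].
\]
As $\eps\downarrow0$, $v^\eps\to v$ uniformly and $f^\eps\to f$ uniformly on $[-n,n]$. Since $f\geq0$, we get $v(x)\leq v^\pi(x)+\E_x[e^{-qT}v(Y_T)]$. Now
\[
|v(Y_T)|\leq Q_t:=|v(0)|+c\Big(\sup_{s\leq t}|X_s|+U_t+D_t\Big).
\]
Letting $n\to\infty$ yields $v(x)\leq v^\pi(x)+e^{-qt}\E_xQ_t$. The last term vanishes as $t\to\infty$, because $\pi$ is admissible and $\E_x\sup_{s\leq t}|X_s|=O(t)$.
\end{proof}

\subsection{Stability}
Let $\xi=U-D$ be the net control that keeps a c\`adl\`ag path $\omega$ in $[a,b]$, and let $\xi'$ correspond to $\omega'$ and $[a',b']$. Then
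\begin{equation}\label{skor}
\sup_{s\leq t}|\xi_s-\xi'_s|\leq\sup_{s\leq t}|\omega_s-\omega'_s|+\max\{|a-a'|,|b-b'|\},
\end{equation}
where equal infinite barriers are at distance zero. For step paths this standard estimate follows by induction, since $\xi_s$ is the projection of $\xi_{s-}$ onto $[a-\omega_s,b-\omega_s]$. It extends to all paths because the Skorokhod map is continuous for locally uniform convergence \cite{KLRS}.

For \lev processes $X$ and $X'$ with generators $\LL$ and $\LL'$, define
\[
d(X,X'):=\sup\big\{\|\LL\phi-\LL'\phi\|_\infty:\ \phi\in C^3(\R),\ \|\phi'\|_\infty,\|\phi''\|_\infty,\|\phi'''\|_\infty\leq1\big\}.
\]

\begin{proposition}\label{prop_closed}
Let $d(X^n,X)\to0$. Let $f_n$ be continuous functions that satisfy \eqref{coercive} with the same constants and converge to $f$ locally uniformly. Suppose that $\pi_{a_n,b_n}$ is optimal for $(X^n,f_n)$, with value function $V_n$. Then the barriers $a_n,b_n$ are finite and bounded, $\pi_{a,b}$ is optimal for $(X,f)$ for each limit point $(a,b)$, and $V_n\to V$ pointwise.
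\end{proposition}
\begin{proof}
Assume \eqref{normal} for $f$ and all $f_n$.

(i) \emph{Bounds.} Testing the generators $\LL_n$ at $0$ on $x$ and on $\sqrt{1+x^2}$ shows that $|\mu_n|$, $\sigma_n^2$ and $\int(z^2\wedge|z|)\nu_n(\diff z)$ are bounded. By the L\'evy--It\^o decomposition and Doob's inequality, so is
\[
M_n:=\E\int_0^\infty qe^{-qt}\sup_{s\leq t}|X^n_s|\,\diff t .
\]
Let $\zeta$ be smooth with $\zeta(x)=|x|$ for $|x|\geq1$. Under $\pi_{-1,1}$, It\^o's formula gives
\[
\E\int_{[0,\infty)}e^{-qt}(\diff U_t+\diff D_t)=\zeta(0)+\E\int_0^\infty e^{-qt}(\LL_n-q)\zeta(Y_t)\diff t .
\]
Hence $V_n(0)$ is bounded. Also $V_n$ is $c$-Lipschitz, since any strategy can be preceded by a push at time zero. For real $x\in[a_n,b_n]$, comparison with a constant path in \eqref{skor} gives $|Y_t-x|\leq2\sup_{s\leq t}|X^n_s-x|$ under $\pi_{a_n,b_n}$ and $\p_x$. Therefore
\[
(c+\delta/q)(|x|-2M_n)\leq V_n(x)\leq V_n(0)+c|x| ,
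\]
and the barriers are bounded. It now suffices to consider a subsequence along which $(a_n,b_n)\to(a,b)$ and $V_n\to v$ locally uniformly, and to prove that $v_{a,b}\leq v\leq V$.

(ii) \emph{$v\leq V$.} Under $\p$, let $T:=t\wedge\inf\{s:|X^n_s|>1\}$. Waiting until $T$ and then using $\pi_{a_n,b_n}$ shows that
\[
V_n(x)\leq\E\Big[\int_0^Te^{-qs}f_n(x+X^n_s)\diff s+e^{-qT}V_n(x+X^n_T)\Big],\qquad x\in\R .
\]
The same holds for $V_n^\eps$ and $f_n^\eps$, because $T$ does not depend on $x$. Apply Dynkin's formula, divide by $t$ and let $t\downarrow0$ to obtain $(\LL_n-q)V_n^\eps+f_n^\eps\geq0$. For fixed $\eps$, the first three derivatives of $V_n^\eps$ are bounded uniformly in $n$ and converge pointwise to those of $v^\eps$. Thus $(\LL_n-\LL)V_n^\eps\to0$, and $\LL V_n^\eps\to\LL v^\eps$ by dominated convergence. So $v$ is a subsolution and Lemma \ref{lem_ver} applies.

(iii) \emph{$v_{a,b}\leq v$.} The characteristic exponents converge, so $X^n\to X$ weakly in the Skorokhod space \cite[Corollary VII.3.6]{JS}. Start all processes at $x$ and realize this convergence almost surely. Reflection commutes with continuous increasing time changes. Hence \eqref{skor} shows that the net controls and the controlled processes satisfy $\xi^n_t\to\xi_t$ and $Y^n_t\to Y_t$ for $t=0$ and for all $t$ outside a countable set. For such $t$, the total variations on $[0,t]$, including the initial jump, satisfy $\mathrm{Var}_t(\xi)\leq\liminf_n\mathrm{Var}_t(\xi^n)$. By Fatou's lemma,
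\[
v_{a,b}(x)=\E_x\int_0^\infty e^{-qt}\big(f(Y_t)+qc\,\mathrm{Var}_t(\xi)\big)\diff t\leq\liminf_nV_n(x)=v(x).
\]
In particular $\pi_{a,b}$ is admissible.
\end{proof}

Taking a constant sequence shows that optimal barriers are always finite.

\subsection{Compound Poisson processes}
\begin{lemma}\label{lem_approx}
Every \lev process $X$ is a $d$-limit of compound Poisson processes with positive rates whose jump laws have densities. If $X$ has no positive jumps, the densities can be taken nonincreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
Replacing $\nu$ by its restriction $\nu_0$ to $\{|z|>\eps\}$ moves $X$ by at most $\frac12\int_{|z|\leq\eps}z^2\nu(\diff z)$. The new generator has the form $\mu_0\phi'+\frac12\sigma^2\phi''+\int[\phi(\cdot+z)-\phi]\nu_0(\diff z)$. Convolve $\nu_0$ with the uniform law on $[-\eta,0]$ and add the measure with density
\[
\Big(1+\frac{3\sigma^2}{2\eta^3}\Big)1_{(-\eta,\eta)}+\frac2{\eta^2}\big(\mu_0^+1_{(0,\eta)}+\mu_0^-1_{(-\eta,0)}\big).
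\]
By Taylor's formula, the compound Poisson process with this \lev measure is at a further distance $O(\eta)$. It has the required properties.
\end{proof}

For a compound Poisson process with rate $\lambda\geq0$ and generic jump $Z$, write
\[
Pv(x):=\E\,v(x+Z),\qquad H_v:=f+\lambda Pv-(\lambda+q)v,\qquad \beta:=\frac\lambda{\lambda+q}.
\]

\begin{lemma}\label{lem_cp}
Let $X$ be compound Poisson and let $a\leq b$ be finite. Then $\pi_{a,b}$ is optimal if and only if some Lipschitz function $v$ satisfies
\begin{equation}\label{hjb}
\begin{gathered}
-C_U\leq v'\leq C_D\ \text{a.e.},\qquad v'=-C_U\text{ on }(-\infty,a),\qquad v'=C_D\text{ on }(b,\infty),\\
H_v\geq0\text{ on }\R,\qquad H_v=0\text{ on }[a,b].
\end{gathered}
\end{equation}
In that case $v=V$.
\end{lemma}
\begin{proof}
The function $v_{a,b}$ is bounded on $[a,b]$ and is continued outside with slopes $-C_U$ and $C_D$. Conditioning on the first jump gives $H_{v_{a,b}}=0$ on $[a,b]$. If $\pi_{a,b}$ is optimal, the two inequalities in \eqref{hjb} hold for $V$: compare with an initial push, and with waiting for the first jump before reflecting.

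Conversely, \eqref{hjb} makes $v$ a subsolution, so $v\leq V$. The difference $w:=v-v_{a,b}$ is bounded, is constant on $(-\infty,a]$ and on $[b,\infty)$, and satisfies $w=\beta Pw$ on $[a,b]$. Hence $w=0$.
\end{proof}

\section{Sufficient condition for optimality}\label{sec_suff}
\subsection{An occupation inequality}
Let $S$ be any random walk on $\R$ with $S_0=0$. Fix $\beta\in(0,1)$, numbers $x\geq b>3R>0$ and a Borel set $O\subset(-\infty,b)$. Define
\[
\tau:=\inf\{n\geq1:x+S_n\notin O\},\qquad G(A):=\E\sum_{0\leq n<\tau}\beta^n1_A(x+S_n),
\]
and
\[
J:=[-R,R],\qquad I:=[x-2R,x],\qquad \Lambda:=G((-\infty,R])+\frac{\E[\beta^\tau;\,x+S_\tau<b]}{1-\beta},
\]
with $\beta^\infty=0$.

\begin{lemma}\label{lem_occ}
There is $\rho\in[0,\beta]$ such that $G(J)\leq\rho\,G(I)$ and $G(J)\leq(1-\rho)\Lambda$.
\end{lemma}
\begin{proof}
A \emph{word} $w$ is a finite, possibly empty, sequence of real numbers. Let $s(w)$ be its sum, and say that $w$ \emph{ends at} $x+s(w)$. Let $\mathbf m$ be the measure on words that, on words of length $n$, is $\beta^n$ times the law of the first $n$ steps of $S$. For Borel sets $A_1,A_2$ of words, the set $A_1A_2$ of concatenations satisfies $\mathbf m(A_1A_2)\leq\mathbf m(A_1)\mathbf m(A_2)$, with equality if factorizations are unique.

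Call a word \emph{alive} if all its nonempty prefixes end in $O$. Alive words have nonpositive sums. If $\mathcal A(A)$ is the set of alive words ending in $A\subset\R$, then $G(A)=\mathbf m(\mathcal A(A))$.

Call $w$ a \emph{block} if $s(w)\in J-x$ and no shorter suffix of $w$ has its sum in $J-x$. Blocks are nonempty. Any word has at most one suffix that is a block, and a word ending in $J$ has exactly one. Read backwards, a block is a path stopped at its first entrance into $J-x$. Since $\mathbf m$ is invariant under reversal, the set of blocks has measure $\E\beta^T\leq\beta$, where $T$ is the first entrance time of $S$ into $J-x$. Let $\mathcal B$ be the set of blocks all of whose prefixes have sum at most $2R$, and put $\rho:=\mathbf m(\mathcal B)$.

(i) Let $w\in\mathcal A(J)$, and write $w=w_1w_2$ with $w_2$ a block. The prefix $w_1$ is alive and $s(w_1)=s(w)-s(w_2)\geq-2R$, so $w_1\in\mathcal A(I)$. For each prefix $w'$ of $w_2$ we have $s(w')=s(w_1w')-s(w_1)\leq2R$, so $w_2\in\mathcal B$. Thus $\mathcal A(J)\subset\mathcal A(I)\mathcal B$, which gives the first inequality.

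(ii) Consider the sets $\mathcal A(J)\mathcal B^i$, $i\geq0$. Blocks can be removed from the right of a word in only one way, so these sets have measures $G(J)\rho^i$. Every block has sum at most $R-x<-2R$. Hence, for $i\geq1$, the words of $\mathcal A(J)\mathcal B^i$ end below $-R$ and do not belong to $\mathcal A(J)$. Removing blocks from the right, we deduce that the sets are pairwise disjoint.

In a word from any of these sets, each appended block starts at a position at most $R$ and rises by at most $2R$. Since $3R<b$, all nonempty prefixes end below $b$. So the word is either alive and ends in $(-\infty,R]$, or it leaves $O$ and first does so at a point below $b$. The words of these two kinds have total measure
\[
G((-\infty,R])+\sum_{n\geq1}\beta^n\,\p(\tau\leq n,\ x+S_\tau<b)=\Lambda .
\]
Therefore $G(J)\sum_{i\geq0}\rho^i\leq\Lambda$.
\end{proof}

\subsection{Existence of the barriers}
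In this subsection $X$ is compound Poisson with rate $\lambda>0$ and jump density $p$. In place of Assumption \ref{ass_f} we impose the following.

\begin{assump}\label{ass_smooth}
We have $f\in C^2(\R)$, the pair $(C_U,C_D)$ is proper, and there are $k,R>0$ and $K\geq0$ such that
\begin{enumerate}
\item $f''\geq0$ on $(-\infty,-R)$, $f''\geq-k$ on $[-R,R]$, and $f''\geq k/2$ on $(R,\infty)$;
\item for each $x>3R$, $f'(x)>0$ and $f''\geq k(1-K/f'(x))$ on $[x-2R,x]$;
\item $\theta:=qC_D-\max\{\sup_{y\leq3R}f'(y),\,-qC_U\}>2K$.
\end{enumerate}
\end{assump}

Let $\langle y\rangle$ be the projection of $y$ onto $[-C_U,C_D]$. By the contraction principle there is a unique bounded Borel function $u$ with
\begin{equation}\label{game}
u=\langle g\rangle,\qquad g:=\frac{f'}{\lambda+q}+\beta Pu .
\end{equation}
This is the equation of the associated Dynkin game. Since $p$ is a density, $P$ maps bounded Borel functions to continuous ones. In particular $g$ is continuous.

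\begin{proposition}\label{prop_upper}
Under Assumption \ref{ass_smooth}, there is $b>3R$ such that $g<C_D$ on $(-\infty,b)$ and $g\geq C_D$ on $[b,\infty)$. Moreover $g<-C_U$ near $-\infty$.
\end{proposition}
\begin{proof}
(i) \emph{Choice of $b$.} For $b\in\R$, let $u_b$ be the unique bounded Borel solution of
\[
u_b=\langle g_b\rangle1_{(-\infty,b)}+C_D1_{[b,\infty)},\qquad g_b:=\frac{f'}{\lambda+q}+\beta Pu_b .
\]
The contraction defining $u_b$ preserves order and is nonincreasing in $b$. So $u_b$ and $g_b$ are nonincreasing in $b$. For $b<b'$,
\[
\|g_b-g_{b'}\|_\infty\leq\beta\|g_b-g_{b'}\|_\infty+\beta C\sup_y\p(y+Z\in[b,b')),
\]
and hence $b\mapsto g_b(b)$ is continuous. This function is smaller than $C_D$ for $b\leq3R$ by Assumption \ref{ass_smooth}(3), and it tends to infinity with $b$. From now on, $b>3R$ is the smallest solution of $g_b(b)=C_D$. For $y<b$ we then have $g_b(y)\leq g_y(y)<C_D$.

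(ii) \emph{Regularity.} Let $\ell:=\limsup_{y\to-\infty}u_b(y)\geq-C_U$. Fatou's lemma and \eqref{proper} give $\limsup_{y\to-\infty}g_b(y)<\ell$. Since $u_b\leq\max\{g_b,-C_U\}$ on $(-\infty,b)$, it follows that $\ell=-C_U$ and that $g_b<-C_U$ on some half-line $(-\infty,a']$. So the set
\[
O:=\{y<b:\ g_b(y)>-C_U\}
\]
is open and bounded. The function $u_b$ equals $\langle g_b\rangle$ on $[a',b]$ and is constant on $(-\infty,a']$ and on $[b,\infty)$. Its modulus of continuity therefore satisfies
\[
\omega(t)\leq\frac t{\lambda+q}\max_{[a',b]}|f''|+\beta\omega(t).
\]
Thus $u_b$ is Lipschitz, $g_b$ is $C^1$, and $u_b'=g_b'1_O$ a.e. Consequently, everywhere on $\R$,
\[
g_b'=\frac{f''}{\lambda+q}+\beta P(g_b'1_O),\qquad
g_b-C_D=\frac{f'-qC_D}{\lambda+q}+\beta P\big((g_b-C_D)1_O-C1_{(-\infty,b)\setminus O}\big).
\]
Fix $x\geq b$ and use the notation of Lemma \ref{lem_occ} for the walk with step density $p$. Iterating the two equations and using $\lambda+q=q/(1-\beta)$, we obtain
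\begin{align}
(\lambda+q)\,g_b'(x)&=\int f''\diff G,\label{id1}\\
(\lambda+q)(g_b(x)-C_D)&=\int(f'-qC_D)\diff G-qC\,\frac{\E[\beta^\tau;\,x+S_\tau<b]}{1-\beta}.\label{id2}
\end{align}

(iii) \emph{If $x\geq b$ and $g_b(x)=C_D$, then $g_b'(x)>0$.} The measure $G$ is carried by $(-\infty,x]$. By Assumption \ref{ass_smooth}, we have $qC\geq\theta$ and $C_D>0$, while $f'-qC_D\leq-\theta$ on $(-\infty,R]$ and $f'\leq f'(x)$ on $(R,x]$. Hence \eqref{id2} yields
\begin{equation}\label{budget}
\theta\Lambda\leq f'(x)\,G((R,x]).
\end{equation}
Put $\eps:=\min\{1/2,K/f'(x)\}$, so that $f''\geq k(1-\eps)$ on $I\subset(R,x]$. Suppose that $g_b'(x)\leq0$. Then \eqref{id1} gives
\[
G(J)\geq(1-\eps)G(I)+\tfrac12G((R,x]\setminus I)\geq\tfrac12G((R,x]).
\]
As $G(I)\geq1$, we have $G(J)>0$, and the first inequality of Lemma \ref{lem_occ} shows that $1-\rho\leq\eps$. The second inequality and \eqref{budget} now give
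\[
\theta\,G(J)\leq\eps\,\theta\Lambda\leq\eps f'(x)\,G((R,x])\leq2K\,G(J).
\]
This contradicts $\theta>2K$.

(iv) By (iii), $g_b$ exceeds $C_D$ immediately to the right of $b$ and cannot return to that level. Thus $u_b=\langle g_b\rangle$ on all of $\R$. Uniqueness in \eqref{game} gives $g=g_b$, and all claims follow.
\end{proof}

\begin{proposition}\label{prop_cp}
Under Assumption \ref{ass_smooth}, double reflection is optimal for $X$ in each of the following cases:
\begin{enumerate}
\item the mirrored problem also satisfies Assumption \ref{ass_smooth};
\item $\min\{\tilde f',0\}$ is nondecreasing and $p$ is nonincreasing on $(0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We claim that there is $a$ with $g\leq-C_U$ on $(-\infty,a]$ and $g\geq-C_U$ on $[a,\infty)$. In case (1) this is Proposition \ref{prop_upper} for the mirrored problem, whose function $g$ is $-g(-\,\cdot)$.

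In case (2), let $a:=\sup\{y:g(y)<-C_U\}$. This is finite by Proposition \ref{prop_upper}, and $g(a)=-C_U$. With $w:=u+C_U\geq0$ we have
\[
(\lambda+q)(g+C_U)=\tilde f'+\lambda Pw .
\]
So $\tilde f'<0$ at points arbitrarily close to $a$ on its left, and hence $\tilde f'$ is nondecreasing on $(-\infty,a]$. The function
\[
F(x):=\tilde f'(x)+\lambda\int_a^\infty w(y)p(y-x)\diff y
\]
is then nondecreasing on $(-\infty,a]$, and $F(a)\leq(\lambda+q)(g(a)+C_U)=0$. If $\overline w$ is the supremum of $w$ on $(-\infty,a]$, it follows that $g+C_U\leq\beta\overline w$ there. Hence $\overline w\leq\beta\overline w$, so $\overline w=0$ and the claim holds.

In both cases $a<b$. Let $v$ be a primitive of $u$, with its constant chosen so that $H_v(b)=0$. The derivative $H_v'=(\lambda+q)(g-u)$ is nonpositive on $(-\infty,a]$, zero on $[a,b]$ and nonnegative on $[b,\infty)$. Thus $v$ satisfies \eqref{hjb}.
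\end{proof}

\subsection{General processes}
\begin{proof}[Proof that (3) implies (2) in Theorems \ref{thm_all} and \ref{thm_sn}]
Properness for large costs is clear. Define
\[
A_n\phi(x):=n\int_0^{1/n}\phi(x+t)\diff t,\qquad f_n:=A_nA_nf\in C^2(\R).
\]
Then $f_n(x)$ is an average of $f$ over a part of $[x-2,x+2]$. The $f_n$ converge to $f$ locally uniformly, have every proper pair of $f$ as a proper pair, and satisfy \eqref{coercive} with common constants.

In both theorems $(\mathbf C_+)$ holds and $f$ is convex near $-\infty$. Choose $R>2$ such that $f$ is convex on $(-\infty,2-R)$, and such that $f'\geq1$ and $f''\geq m-K_0/f'\geq m/2$ on $(R-2,\infty)$. Then each $f_n$ satisfies Assumption \ref{ass_smooth}(1) with $k=m$. By \eqref{reg} there is $L$ such that, for $x>3R$ and $y\in[x-2R,x]$,
\[
f_n''(y)\geq m-\frac{K_0}{f'(y-2)},\qquad 0<f_n'(x)\leq f'(x+2)\leq Lf'(y-2).
\]
This gives Assumption \ref{ass_smooth}(2) with $K=K_0L/m$. Part (3) holds for all $n$ as soon as
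\begin{equation}\label{threshold}
qC_D>\max\Big\{\sup_{y\leq3R+2}f'(y),\,-qC_U\Big\}+2K .
\end{equation}
The right-hand side is finite, is nonincreasing in $C_U$, and does not involve $X$.

In Theorem \ref{thm_all}, the same argument applies to the mirrored problem. So, for all large $C_U$ and $C_D$, every $f_n$ falls under case (1) of Proposition \ref{prop_cp}.

In Theorem \ref{thm_sn}, the function $(A_n\tilde f)'$ is nonnegative on $[\overline a,\infty)$. On $(-\infty,\overline a)$ its derivative is $n(\tilde f'(x+1/n)-\tilde f'(x))\geq0$ a.e. So $A_n$ preserves the monotonicity of $\min\{\tilde f',0\}$, and every $f_n$ meets the condition on the cost in case (2).

Given $X$, take $X^n$ from Lemma \ref{lem_approx}. Double reflection is optimal for $(X^n,f_n)$ by Proposition \ref{prop_cp}, and hence for $(X,f)$ by Proposition \ref{prop_closed}.
\end{proof}

\section{Necessary condition for optimality}\label{sec_nec}
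In this section Assumption \ref{ass_f} holds, the pair $(C_U,C_D)$ is proper, and double reflection is optimal for every spectrally negative process. For $h>0$ and $\lambda\geq0$, let $X^{h,\lambda}$ be $-h$ times a Poisson process of rate $\lambda$. If $B$ is an independent Brownian motion, then $d(X^{h,\lambda}+\sigma B,X^{h,\lambda})\leq\sigma^2/2$. So, by Proposition \ref{prop_closed}, double reflection is optimal for every $X^{h,\lambda}$. This is all we shall use.

Fix an optimal pair $(a_0,b_0)$ for the constant process, which is the case $\lambda=0$. By \eqref{coercive}, the set of minimizers of $\tilde f$ is nonempty and compact.

Write $\Delta_t\phi(y):=\phi(y+t)+\phi(y-t)-2\phi(y)$. We use Schwarz's criterion \cite[Chapter I, \S10]{Zyg}: a continuous function $\phi$ on an open interval is convex if $\limsup_{t\downarrow0}\Delta_t\phi(y)/t^2\geq0$ at every point $y$.

\begin{lemma}\label{lem_min}
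If $\pi_{a,b}$ is optimal for $X^{h,\lambda}$, with value function $V$, then
\begin{enumerate}
\item $a$ minimizes $\tilde f$, and $\tilde f(b+h)\geq\tilde f(a)+\lambda Ch$;
\item $b$ minimizes $\chi(z):=f(z)+\lambda V(z-h)-(\lambda+q)C_Dz$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{hjb}, $\tilde V(z):=V(z)+C_Uz$ is nondecreasing, is constant on $(-\infty,a]$, and has slope $C$ on $(b,\infty)$. In the identity
\[
\tilde f(z)+\lambda C_Uh=H_V(z)+q\tilde V(z)+\lambda\big(\tilde V(z)-\tilde V(z-h)\big),
\]
each of the three terms on the right is minimal at $z=a$. The last one equals $0$ at $z=a$ and $\lambda Ch$ at $z=b+h$. This proves (1). For (2), note that $\chi(z)=H_V(z)+(\lambda+q)(V(z)-C_Dz)$ and that both terms are minimal at $z=b$.
\end{proof}

Next we show that the upper barrier can be placed at will by choosing the rate.

\begin{lemma}\label{lem_sweep}
For all $h>0$ and $y\geq b_0$, there are $\lambda\geq0$ and $a\leq y$ such that $\pi_{a,y}$ is optimal for $X^{h,\lambda}$.
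\end{lemma}
\begin{proof}
Let $E_1$ (resp.\ $E_2$) be the set of $\lambda$ for which some optimal pair has $b\leq y$ (resp.\ $b\geq y$). These sets cover $[0,\infty)$. They are closed by Proposition \ref{prop_closed}, since $d(X^{h,\lambda},X^{h,\lambda'})\leq h|\lambda-\lambda'|$. We have $0\in E_1$. By Lemma \ref{lem_min}(1) and $a\leq b$, the set $E_1$ is bounded, so $E_2\neq\emptyset$.

By connectedness there is $\lambda\in E_1\cap E_2$. It has optimal pairs $(a_1,b_1)$ and $(a_2,b_2)$ with $b_1\leq y\leq b_2$. Since $V'$ cannot equal both $-C_U$ and $C_D$, we have $a_2\leq b_1$. Then $V$ satisfies \eqref{hjb} for the pair $(a_2,y)$.
\end{proof}

\begin{lemma}\label{lem_flank}
On $[b_0,\infty)$, the function $f$ is convex and $f'\geq qC_D$. On $[a_0,\infty)$, the function $\tilde f$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $y>b_0$. Choose $h$ so large that $y-h$ lies to the left of all minimizers of $\tilde f$, and take $\lambda$ and $a$ from Lemma \ref{lem_sweep}. Then $y-h<a$, so $V$ is affine near $y-h$. By Lemma \ref{lem_min}(2), $\Delta_tf(y)=\Delta_t\chi(y)\geq0$ for small $t$. Hence $f$ is convex on $[b_0,\infty)$.

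Now take $\lambda=0$. The point $b_0$ minimizes $f(z)-qC_Dz$, so $f'\geq qC_D$ on $[b_0,\infty)$. On $[a_0,b_0]$ we have $f=qV$, whose slope is at least $-qC_U$.
\end{proof}

\begin{proposition}\label{prop_nec}
If Assumption \ref{ass_shape} also holds, then $m<\infty$ and
\begin{equation}\label{nec}
f''\geq m\,\frac{f'-qC_D}{f'+qC_U}\qquad\text{on }(2b_0-\overline a,\infty).
\end{equation}
In particular, $(\mathbf C_+)$ holds.
\end{proposition}
\begin{proof}
The minimizers of $\tilde f$ form an interval $[\overline a,\hat a]$, and $f$ is convex on $(-\infty,\hat a]$. Fix $0<k<m$. By Schwarz's criterion there is $x_0$ such that
\[
\Delta_tf(x_0)\leq-kt^2\quad\text{for all small }t>0 .
\]
In view of Lemma \ref{lem_flank}, $\hat a\leq x_0\leq b_0$.

Let $y>2b_0-\overline a$ and $h:=y-x_0>0$. Take $\lambda$ and $a$ from Lemma \ref{lem_sweep}. By Lemma \ref{lem_min}(1),
\[
x_0-h<\overline a\leq a\leq x_0<y .
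\]
Thus $V$ is affine near $x_0-h$, and $H_V$ attains its minimum $0$ at $x_0$. Together with Lemma \ref{lem_min}(2), this gives, for small $t$,
\[
0\leq\Delta_tH_V(x_0)=\Delta_tf(x_0)-(\lambda+q)\Delta_tV(x_0),\qquad
0\leq\Delta_t\chi(y)=\Delta_tf(y)+\lambda\Delta_tV(x_0).
\]
Therefore $\Delta_tf(y)\geq kt^2\lambda/(\lambda+q)$. Also, $\chi(y)\leq\chi(y-t)$ and $V'\geq-C_U$ imply $\lambda C\geq f'(y-)-qC_D$, which is nonnegative. It follows that
\[
\liminf_{t\downarrow0}\frac{\Delta_tf(y)}{t^2}\geq k\,r(y),\qquad r(y):=\frac{f'(y-)-qC_D}{f'(y-)+qC_U}.
\]
The function $r$ is nondecreasing. Schwarz's criterion therefore gives $f''\geq kr(y)$ on $(y,\infty)$ for each $y>2b_0-\overline a$, and so $f''\geq kr$ on $(2b_0-\overline a,\infty)$.

By \eqref{proper}, $r$ has a positive limit at infinity. Letting $k\uparrow m$, we obtain $m<\infty$, the inequality \eqref{nec}, and $f'(x)\to\infty$. Finally, the right-hand side of \eqref{nec} equals $m-mqC/(f'+qC_U)$, which gives $(\mathbf C_+)$.
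\end{proof}

\begin{proof}[Proof that (1) implies (3) in Theorems \ref{thm_all} and \ref{thm_sn}]
For Theorem \ref{thm_sn} this is Proposition \ref{prop_nec}. In Theorem \ref{thm_all}, the results of this section also apply to the mirrored problem, with the pair $(-b_0,-a_0)$. By Lemma \ref{lem_flank} for both problems, $\tilde f$ is convex on $(-\infty,a_0]$ and nondecreasing on $[a_0,\infty)$. Since $a_0$ minimizes $\tilde f$, Assumption \ref{ass_shape} holds with $\overline a$ the smallest minimizer. Proposition \ref{prop_nec} gives $(\mathbf C_+)$, and $(\mathbf C_-)$ follows by symmetry.
\end{proof}

\begin{remark}\label{rem_open}
Suppose that Assumptions \ref{ass_f} and \ref{ass_shape} hold, that the pair is proper, and that $(\mathbf C_+)$ fails. The proof shows that double reflection is not optimal for some $X^{h,\lambda}$. By Proposition \ref{prop_closed}, the same is true throughout a $d$-neighborhood of $X^{h,\lambda}$. So the failure persists if the jumps are slightly smoothed or a small Brownian part is added.
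\end{remark}

\section{Examples}\label{sec_ex}
We first consider non-convex modifications of the quadratic and linear costs of \cite[Section 6]{BY}. Assumption \ref{ass_f} is in force throughout.

\subsection{Quadratic case}
Suppose that $f''=2\alpha^\pm>0$ near $\pm\infty$. Then $(\mathbf C_\pm)$ holds if and only if $m\leq2\alpha^\pm$. The length of the concave region plays no role in this criterion. In the following critical example the set of control costs can be found exactly.

\begin{proposition}\label{prop_well}
Let $f$ be even and $C^1$, with $f''=-m$ on $(-1,1)$ and $f''=1$ outside $[-1,1]$. Let $C_U,C_D>0$.
\begin{enumerate}
\item If $m=1$, double reflection is optimal for every \lev process if and only if $qC_U\geq1$ and $qC_D\geq1$.
\item If $m>1$, it fails to be optimal for some spectrally negative or spectrally positive process.
\end{enumerate}
\end{proposition}
\begin{proof}
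Part (2) follows from Theorem \ref{thm_all}. Let $m=1$, so that $f'(x)=-x$ on $[-1,1]$ and $f'(x)=x-2$ for $x\geq1$.

If $\pi_{a_0,b_0}$ is optimal for the constant process, then $a_0=-2-qC_U$ and $b_0=2+qC_D$ by Lemma \ref{lem_min}. Since $f=qV$ on $[a_0,b_0]$, we get $1=f'(-1)\leq qC_D$ and $-1=f'(1)\geq-qC_U$.

Conversely, let $qC_U,qC_D\geq1$. Put $k_n:=(1+9/n)^{-1}$, $R_n:=1+2/n$ and $f_n:=k_nA_nA_nf$. Then $f_n'\leq k_n(1+8/n)<1$ on $(-\infty,3R_n]$, and likewise for the mirror image of $f_n$. Both therefore satisfy Assumption \ref{ass_smooth} with $(k,R,K)=(k_n,R_n,0)$. Lemma \ref{lem_approx} and Propositions \ref{prop_cp} and \ref{prop_closed} finish the proof.
\end{proof}

When $m=1$ and $qC_U,qC_D\geq1$, the value function for $X=\sigma B$ converges to $f/q$ on $[-1,1]$ as $\sigma\downarrow0$, by Proposition \ref{prop_closed}. It is therefore not convex for small $\sigma$. The sign condition of \cite{BY} implies that the value function is convex \cite[Lemma 5.1]{BY}, so it does not cover this example.

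\subsection{Linear case}
Condition $(\mathbf C_+)$ implies $\liminf_{x\to\infty}f(x)/x^2\geq m/2>0$. It thus fails for every non-convex cost of subquadratic growth. In particular, take a piecewise linear cost as in \cite{BY}, with a proper pair, and make it non-convex on a bounded interval while keeping Assumption \ref{ass_shape}. However small the change, Remark \ref{rem_open} provides a process $X^{h,\lambda}+\sigma B$ for which no double barrier strategy is optimal.

\subsection{Polynomial and borderline cases}
A non-convex polynomial of even degree with positive leading coefficient has $f''\to\infty$ at both ends. By Theorem \ref{thm_all}, once the control costs are large, double reflection is optimal for every \lev process, whatever the number of wells.

Finally, the error term in $(\mathbf C_\pm)$ can decide the answer. If $m=1$ and $f''(x)=1-|x|^{-\gamma}$ for large $|x|$, where $\gamma>0$, then $f'(x)\sim x$. The statements of Theorem \ref{thm_all} then hold exactly when $\gamma\geq1$.

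\end{document}
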